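\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\trace}[1]{\operatorname{tr}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tw}{\widetilde{w}}

\title{A short proof of the risk bound for geometric iterate averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample bound of Neu and Rosasco for stochastic gradient descent with geometric Polyak--Ruppert averaging in least-squares regression. The assumptions, the Hilbert-space setting and all constants are retained. The main step is to sum the covariance recursion over time and evaluate the result at a single eigenvector. This replaces the separate analyses of a noiseless and a pure-noise process, and it avoids a step of the original argument that fails when the regularization parameter is positive.
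\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD), which originates with \citet{RM51}, is often followed by an averaging of its iterates \citep{R88,PJ92}. For least-squares regression, \citet{BM13} proved that uniform averaging gives the optimal rate with a constant stepsize. Their analysis was refined by \citet{DB15} and extended to Tikhonov-regularized SGD by \citet{DFB17}. \citet{NR18} then found that regularization can be left to the averaging step: with geometrically decaying weights, plain SGD obeys a risk bound of the same form as regularized SGD. Later work treats other weights \citep{MNR19,WBY20}, bounds in terms of the whole covariance spectrum \citep{ZWBGK21,ZLG26}, and regularization in an initial phase only \citep{K26}. The proofs in this area tend to be long. Simplified ones, for uniform and tail averages in more restrictive settings, are due to \citet{JKKNPS17} and \citet{MMOWPK25}.

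In this paper we prove the main theorem of \citet{NR18} by a short argument. The risk of the average is controlled by the second moments of the stochastic gradients. These are controlled by one number, the largest eigenvalue of the summed covariance of the discounted errors. On the corresponding eigenvector, the covariance recursion becomes a linear inequality for that number, and solving it gives the bound. We need no products of random operators, no inverses of maps acting on operators, and no stationary distribution.

Section~\ref{sec:pre} describes the algorithm. Section~\ref{sec:main} states the theorem and relates our argument to earlier ones. Section~\ref{sec:proof} contains the proof, apart from two routine verifications made in Appendix~\ref{app:tools}.

\paragraph{Notation.}
We work in a real separable Hilbert space $\HH$ with identity operator $I$, and write $v\otimes v$ for the map $u\mapsto\iprod{u}{v}v$. For self-adjoint operators, $A\preccurlyeq B$ means that $B-A$ is positive semi-definite. Functions of one covariance operator share an eigenbasis, so inequalities between them can be multiplied and inverted like inequalities between nonnegative numbers.

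\section{Preliminaries}\label{sec:pre}

Let $(x,y)$ be a square-integrable random element of $\HH\times\real$, and put $\Sigma=\EE{x\otimes x}$. We suppose that the risk $w\mapsto\EE{(\iprod{w}{x}-y)^2}$ has a minimizer $w^*$. The residual $\varepsilon=y-\iprod{w^*}{x}$ then satisfies $\EE{\varepsilon x}=0$, and the excess risk of $w$ is
\[
 \Delta(w)=\norm{\Sigma^{1/2}(w-w^*)}^2.
\]
Given independent copies $(x_t,y_t)$ of $(x,y)$, with residuals $\varepsilon_t$, and a fixed $w_0\in\HH$, SGD with stepsize $\eta>0$ computes
\begin{equation}\label{eq:sgd}
 w_t=w_{t-1}+\eta\pa{y_t-\iprod{x_t}{w_{t-1}}}x_t.
\end{equation}
Its geometric average with discount $q\in(0,1]$ is
\begin{equation}\label{eq:geo}
 \tw_n=c\sum_{t=0}^n q^t w_t,\qquad c=\pa{\sum_{t=0}^n q^t}^{-1}.
\end{equation}
To a regularization parameter $\lambda\ge0$, \citet{NR18} attach a second stepsize $\gamma$ through $\eta=\gamma/(1-\gamma\lambda)$, that is,
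\[
 \gamma=\frac{\eta}{1+\eta\lambda}.
\]
They define their average with $q=1-\eta\lambda$ but analyze it with $q=1-\gamma\lambda$. We cover both by writing
\[
 q=1-\rho\lambda,\qquad \rho\in\{\eta,\gamma\}.
\]
In either case $q\eta\le\rho\le\eta$.

\section{Main result: The finite-time risk bound}\label{sec:main}

The two moment conditions below are those of \citet{NR18}.

\begin{assumption}\label{ass:cov}
For some $R>0$, we have $\EE{\norm{x}^2x\otimes x}\preccurlyeq R^2\Sigma$.
\end{assumption}

\begin{assumption}\label{ass:res}
For some $\sigma>0$, we have $\EE{\varepsilon^2x\otimes x}\preccurlyeq\sigma^2\Sigma$.
\end{assumption}

Taking traces shows that $\norm{x}^4$ and $\varepsilon^2\norm{x}^2$ are integrable, so every iterate is square-integrable. It also gives $(\operatorname{tr}\Sigma)^2\le\EE{\norm{x}^4}\le R^2\operatorname{tr}\Sigma$, whence $\Sigma\preccurlyeq R^2I$. The model may be misspecified: we do not assume $\EE{\varepsilon\mid x}=0$.

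\begin{theorem}[\citealp{NR18}]\label{thm:main}
Under Assumptions~\ref{ass:cov} and~\ref{ass:res}, let $\eta\le\frac1{2R^2}$, $\lambda\in[0,1/\eta)$ and $n\ge1$. For both choices of $\rho$,
\begin{align*}
 \EE{\Delta(\tw_n)}\le{}&
 \frac4{1-\gamma\lambda}\pa{\frac{\gamma\lambda}{2-\gamma\lambda}+\frac2{(2-\gamma\lambda)(n+1)}}
 \frac{\sigma^2\trace{\Sigma^2(\Sigma+\lambda I)^{-2}}}{2-\eta R^2}\\
 &+2\pa{\lambda+\frac1{\gamma(n+1)}}^2
 \norm{\Sigma^{1/2}\pa{\Sigma+\tfrac\lambda2I}^{-1}(w_0-w^*)}^2\\
 &+\pa{\lambda+\frac1{\gamma(n+1)}}^2\trace{\Sigma(\Sigma+\lambda I)^{-1}}
 \norm{\pa{\Sigma+\tfrac\lambda2I}^{-1/2}(w_0-w^*)}^2.
\end{align*}
\end{theorem}

For $\lambda=0$, inverses mean pseudoinverses, as in the original paper.

\subsection{Discussion}

\paragraph{Comparison with \citet{NR18}.}
The original proof, modeled on \citet{DFB17}, expands the risk into correlations between pairs of iterates and splits each iterate into two processes. The pure-noise process is handled by telescoping products of random operators. The noiseless process is handled by inverting a linear map on operators, with a contraction estimate quoted from \citet{DB15} and a further operator inequality quoted from \citet{DFB17}. Lemma~\ref{lem:grad} below takes the place of both analyses and both quoted results.

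Our route also closes a gap. Put $F=\Sigma(\Sigma+\lambda I)^{-1}$. For $w_0=w^*$, Appendix~B.3 of the arXiv version of \citet{NR18} derives the estimate
\[
 \EE{\iprod{w_t-w^*}{F(w_t-w^*)}}\le\frac{\eta\sigma^2}{2-\eta R^2}\trace{F^2}
\]
using $\Sigma\preccurlyeq\Sigma F$, which is false for $\lambda>0$ and $\Sigma\ne0$. The estimate itself fails too. With $\HH=\real$, $x=R=1$ and $\varepsilon=\pm\sigma$, its left side tends to $\frac{\eta\sigma^2}{(2-\eta)(1+\lambda)}$, which is $1+\lambda$ times its right side. In our proof both factors of $F$ come from the averaging step, and the theorem stands as stated.

\paragraph{Comparison with other simplified analyses.}
We know of no other proof of Theorem~\ref{thm:main}. The closest argument is that of \citet{JKKNPS17}, for tail averages in finite dimension with $\Sigma$ invertible. From it we take the idea of bounding a covariance by a multiple of $I$ and inserting this bound into the fourth-moment term. There, the bound is obtained by constructing a stationary covariance and expanding it in a series of maps on matrices, and the initial error needs its own argument. \citet{MMOWPK25} avoid such maps by following the diagonal of the covariance in the eigenbasis of $\Sigma$. This uses Gaussian covariates, or the stronger fourth-moment condition of \citet{ZWBGK21}, and again treats two processes. We use an eigenvector of the summed iterate covariance instead of the eigenvectors of $\Sigma$. Assumption~\ref{ass:cov} then suffices, and one inequality handles both the noise and the initial error.

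\paragraph{Which ingredients are standard?}
The martingale expansion in Lemma~\ref{lem:risk} goes back to \citet{PJ92}, and \citet[Appendix~C]{NR18} use it with geometric weights when $\Sigma$ is known. Lemma~\ref{lem:weights} is also theirs, and we reprove it. Covariances summed over time appear in \citet{DB15} and \citet{ZWBGK21}. Testing a Lyapunov inequality on an extreme eigenvector is a familiar device of matrix analysis, and our random sign repackages the factor $2$ of the usual bias--variance split. Our contribution is to combine these so that nothing else is needed.

\paragraph{What else does the proof give?}
Inequality~\eqref{eq:master} below requires only $\eta\le1/R^2$. For $\rho=\gamma$ it holds for all $\lambda\ge0$, and together with Lemma~\ref{lem:weights} it yields
\begin{align*}
 \EE{\Delta(\tw_n)}\le{}&\frac{4}{2-\gamma\lambda}\pa{\gamma\lambda+\frac2{n+1}}\frac{\sigma^2\trace{F^2}}{2-\eta R^2}\\
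 &+2\pa{\lambda+\frac1{\gamma(n+1)}}^2
 \pa{\norm{\Sigma^{1/2}H^{-1}\delta}^2+\frac{\eta R^2\trace{F^2}}{2-\eta R^2}\norm{H^{-1/2}\delta}^2},
\end{align*}
where $H=\Sigma+\lambda I$ and $\delta=w_0-w^*$. In particular, the last term of the theorem improves: $\trace{F}$ becomes $\trace{F^2}$, and a factor of order $\eta R^2$ is gained.

\section{The proof of Theorem~\ref{thm:main}}\label{sec:proof}

We depart from the original proof in two ways:
\begin{itemize}
 \item we give the initial error a random sign, so that there is a single centered process to study, and
 \item we bound the second moments of its gradients by a multiple of $\Sigma$, after which the computation is the one for additive noise.
\end{itemize}
Throughout, let
\[
 \delta=w_0-w^*,\qquad Q=\sum_{t=0}^nq^{2t},\qquad K=(1-q)I+q\eta\Sigma.
\]
We have $0\preccurlyeq K\preccurlyeq I$ because $\eta\Sigma\preccurlyeq I$. The operator $K$ has a bounded inverse if $\lambda>0$, and we may assume the same if $\lambda=0$ (Appendix~\ref{app:zero}). The weights enter through the following scalar estimates, checked in Appendix~\ref{app:weights}.

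\begin{lemma}\label{lem:weights}
We have $c\le1-q+\frac1{n+1}$ and $c^2Q\le\frac1{1+q}\pa{1-q+\frac2{n+1}}$.
\end{lemma}

Let $s$ be a uniform random sign independent of the data, and let $\F_t$ be generated by $s$ and the first $t$ observations. Let $w_t'$ be the iterates~\eqref{eq:sgd} started from $w^*+s\delta$, and set $z_t=q^t(w_t'-w^*)$. On the event $s=1$, which has probability $1/2$, this is the original run. Therefore
\begin{equation}\label{eq:sign}
 \EE{\Delta(\tw_n)}\le2c^2\,\EE{\Bigl\|\Sigma^{1/2}\sum_{t=0}^nz_t\Bigr\|^2}.
\end{equation}
The discounted negative gradient
\[
 g_t=\pa{q^{t-1}\varepsilon_t-\iprod{x_t}{z_{t-1}}}x_t
\]
satisfies $\EE{g_t\mid\F_{t-1}}=-\Sigma z_{t-1}$. In terms of the martingale differences $\xi_t=g_t+\Sigma z_{t-1}$, the update reads
\begin{equation}\label{eq:rec}
 z_t=q(z_{t-1}+\eta g_t)=(I-K)z_{t-1}+q\eta\,\xi_t,\qquad z_0=s\delta.
\end{equation}
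In particular, $\EE{z_t}=0$ for all $t$. We first bound the risk in terms of $G=\sum_{t=1}^n\EE{g_t\otimes g_t}$.

\begin{lemma}\label{lem:risk}
\[
 \EE{\Bigl\|\Sigma^{1/2}\sum_{t=0}^nz_t\Bigr\|^2}
 \le\norm{\Sigma^{1/2}K^{-1}\delta}^2+q^2\eta^2\trace{\Sigma K^{-2}G}.
\]
\end{lemma}

\begin{proof}
With $P_k=\sum_{j=0}^k(I-K)^j$, unrolling~\eqref{eq:rec} gives
\[
 \Sigma^{1/2}\sum_{t=0}^nz_t=\Sigma^{1/2}P_nz_0+q\eta\sum_{t=1}^n\Sigma^{1/2}P_{n-t}\xi_t.
\]
The $n+1$ terms on the right are orthogonal in $L^2$, so their second moments add. Each $P_k$ is a function of $\Sigma$ with $0\preccurlyeq P_k\preccurlyeq K^{-1}$, so replacing it by $K^{-1}$ can only increase these moments. So can replacing $\xi_t$ by $g_t$, of which it is the conditional centering.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:grad}
With $a=\norm{K^{-1/2}\delta}^2$,
\[
 G\preccurlyeq\frac{2\sigma^2Q+R^2a/q}{2-\eta R^2}\,\Sigma.
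\]
\end{lemma}

\begin{proof}
Let $C_t=\EE{z_t\otimes z_t}$ and $B=\sum_{t=0}^{n-1}C_t$. Being positive semi-definite with finite trace, $B$ has a largest eigenvalue $b$, with a unit eigenvector $v$.

Expand the square in $g_t\otimes g_t$. The cross term has mean zero, because it is linear in $z_{t-1}$, which is centered and independent of $(x_t,y_t)$. Summing over $t$ and using $\iprod{x}{Bx}\le b\norm{x}^2$ with the two assumptions, we get
\begin{equation}\label{eq:G}
 G\preccurlyeq Q\,\EE{\varepsilon^2x\otimes x}+\EE{\iprod{x}{Bx}x\otimes x}\preccurlyeq V\Sigma,
 \qquad V=\sigma^2Q+R^2b.
\end{equation}
Next, the first form of~\eqref{eq:rec} gives
\[
 C_t=q^2\pa{C_{t-1}-\eta\Sigma C_{t-1}-\eta C_{t-1}\Sigma+\eta^2\EE{g_t\otimes g_t}}.
\]
Sum this over $t=1,\dots,n$. The left side becomes $B-\delta\otimes\delta+C_n$, and dropping $C_n\succcurlyeq0$ leaves
\begin{equation}\label{eq:lyap}
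 (1-q^2)B+q^2\eta(\Sigma B+B\Sigma)
 \preccurlyeq\delta\otimes\delta+q^2\eta^2V\Sigma
 \preccurlyeq(a+q\eta V)K.
\end{equation}
The last step uses $q\eta\Sigma\preccurlyeq K$ and $\delta\otimes\delta\preccurlyeq aK$, the latter being the Cauchy--Schwarz inequality.

Now evaluate the quadratic forms in~\eqref{eq:lyap} at $v$. Since $Bv=bv$ and $1-q^2\ge2q(1-q)$, the left side gives
\[
 b\pa{1-q^2+2q^2\eta\iprod{v}{\Sigma v}}\ge2qb\iprod{v}{Kv}.
\]
Canceling $\iprod{v}{Kv}>0$, we obtain $2b\le a/q+\eta V$. By the definition of $V$, this implies $2V\le2\sigma^2Q+R^2a/q+\eta R^2V$. Solving for $V$ and returning to~\eqref{eq:G} proves the lemma.
\end{proof}

Write $D=q\eta\Sigma K^{-1}$. Inserting Lemmas~\ref{lem:risk} and~\ref{lem:grad} into~\eqref{eq:sign} gives
\begin{equation}\label{eq:master}
 \EE{\Delta(\tw_n)}\le
 \frac{4\sigma^2c^2Q\trace{D^2}}{2-\eta R^2}
 +2c^2\norm{\Sigma^{1/2}K^{-1}\delta}^2
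 +\frac{2R^2c^2\trace{D^2}}{q(2-\eta R^2)}\norm{K^{-1/2}\delta}^2.
\end{equation}
It remains to compare these three terms with those of the theorem. From $q\eta\le\rho\le\eta$ and $\eta\Sigma\preccurlyeq\frac12I$, we have
\[
 K=q\eta\Sigma+\rho\lambda I\succcurlyeq q\eta(\Sigma+\lambda I),
 \qquad
 K=\eta\Sigma+\rho\lambda(I-\eta\Sigma)\succcurlyeq\rho\pa{\Sigma+\tfrac\lambda2I}.
\]
Hence $D\preccurlyeq F=\Sigma(\Sigma+\lambda I)^{-1}$ and $D\preccurlyeq\frac{q\eta}{\rho}I$, so $\trace{D^2}\le\frac{q\eta}{\rho}\trace{F}$. The last two terms of~\eqref{eq:master} therefore sum to at most
\[
 \frac{c^2}{\rho^2}\pa{2\norm{\Sigma^{1/2}\pa{\Sigma+\tfrac\lambda2I}^{-1}\delta}^2
 +\frac{2\eta R^2}{2-\eta R^2}\trace{F}\norm{\pa{\Sigma+\tfrac\lambda2I}^{-1/2}\delta}^2}.
\]
This is bounded by the last two terms of the theorem, because $\frac{2\eta R^2}{2-\eta R^2}\le\frac23$ and, by Lemma~\ref{lem:weights}, $\frac c\rho\le\lambda+\frac1{\rho(n+1)}$ with $\rho\ge\gamma$.

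For the first term, Lemma~\ref{lem:weights} gives $c^2Q\le\frac1{2-\rho\lambda}\pa{\rho\lambda+\frac2{n+1}}$. As $D\preccurlyeq F$, this settles the case $\rho=\gamma$.\footnote{For either $\rho$, we have now proved the bound with $\rho$ written in place of $\gamma$. So the original statement also holds if its $\gamma$ is read as $\eta$.}
If $\rho=\eta$, put $u=\eta\lambda$. Then $q\eta(\Sigma+\lambda I)=K-u^2I\preccurlyeq(1-u^2)K$, so $D\preccurlyeq(1-u^2)F$ and $\trace{D^2}\le(1-u^2)\trace{F^2}$. Finally, $\frac{1-u^2}{2-u}\le\frac{1+u}{2+u}=\frac1{2-\gamma\lambda}$ and $u=\frac{\gamma\lambda}{1-\gamma\lambda}$, which give
\[
 (1-u^2)\,c^2Q\le\frac1{2-\gamma\lambda}\pa{u+\frac2{n+1}}
 \le\frac1{(1-\gamma\lambda)(2-\gamma\lambda)}\pa{\gamma\lambda+\frac2{n+1}}.
\]
This is the required coefficient, and Theorem~\ref{thm:main} is proved. \qed

\appendix

\section{Tools for proving Theorem~\ref{thm:main}}\label{app:tools}

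\subsection{The proof of Lemma~\ref{lem:weights}}\label{app:weights}

Let $r=cq^{n+1}$. Each of the $n+1$ weights $cq^t$ is at least $r$, so $r\le\frac1{n+1}$. Summing the geometric series gives $c=1-q+r$, and
\[
 (1+q)\,c^2Q=c^2\sum_{t=0}^{2n+1}q^t=c\pa{1+q^{n+1}}=1-q+2r.
\]
Both claims follow. \qed

\subsection{The case $\lambda=0$}\label{app:zero}

Here $K=\eta\Sigma$, and the traces in the theorem equal the rank of $\Sigma$. If the rank is infinite, so is the bound. Otherwise, $x$ lies almost surely in the finite-dimensional range of $\Sigma$. The component of $w_t-w^*$ in $\ker\Sigma$ then stays constant and affects neither the other component nor either side of the bound. We may thus replace $\HH$ by the range of $\Sigma$, on which $K$ is invertible. (If $\Sigma=0$, the excess risk is zero.)

\end{document}
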